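\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dd}[1]{\,\mathrm{d}{#1}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cS}{\mathrm{S}}
\newcommand{\cN}{\mathrm{N}}
\newcommand{\cOF}{\mathrm{OF}}
\newcommand{\cOE}{\mathrm{OE}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Rfn}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Optimal conformity measures via pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk, Nouretdinov, Fedorova, Petej, and Gammerman showed that,
  in an idealised setting, four criteria of efficiency for conformal prediction
  are optimised exactly by the refinements of the conditional probability.
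  We give a short self-contained proof of this theorem.
  The expected sum of p-values is written as a sum over pairs of examples,
  and all its minimisers can be read off from the signs of the terms.
  The argument also covers label-conditional prediction and infinite object spaces.
\end{abstract}

\section{Introduction}

A conformal predictor has the prescribed probability of error
whatever conformity measure it is built from,
and so conformity measures are compared by their efficiency,
that is, by how small the resulting p-values and prediction sets are.
Vovk, Nouretdinov, Fedorova, Petej, and Gammerman \cite{Criteria}
asked which conformity measures are the most efficient
when the distribution $Q$ generating the data is known.
Their main result (\cite{Criteria}, Theorem~1)
gives one answer for four criteria, called S, N, OF, and OE:
a conformity measure is optimal if and only if it preserves
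every strict inequality between the conditional probabilities $Q(y\mid x)$.
The purpose of this paper is to simplify the proof.

The proof in \cite{Criteria} begins with the N criterion,
the expected size of the prediction set at a significance level $\epsilon$.
Most of the effort goes into showing that nothing else is optimal,
and this is done in three stages:
\begin{itemize}
\item
  The minimisers at a fixed $\epsilon$ are described in terms of three thresholds,
  using the necessity part of the Neyman--Pearson lemma.
\item
  The descriptions for different $\epsilon$ are combined
  into a condition on the conformity measure.
\item
  The condition is transferred to the S criterion, the expected sum of p-values,
  by means of a lemma on right-continuity in $\epsilon$,
  which rests on the dominated convergence theorem.
\end{itemize}
We begin with the S criterion instead,
and replace all three stages by one identity between finite sums,
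equation \eqref{eq:pairs} below.
After that it only remains to check that the minimisers of S also minimise N,
and for this a non-strict inequality is enough.

Other treatments known to us also go through the Neyman--Pearson lemma.
Vovk, Petej, and Fedorova \cite{VPF} give a briefer, label-conditional,
version of the argument of \cite{Criteria};
they assume that all examples have positive probability
and do not spell out the three stages above.
Sadinle, Lei, and Wasserman (\cite{SLW}, Theorem~1)
show that a level set of $Q(y\mid x)$ is optimal at a given significance level,
and Tibshirani, Barber, and Ramdas \cite{TBR}
obtain a finite-sample optimality result for the conditional density.
The material of \cite{Criteria} is also presented in \cite{Journal} and \cite{Book};
we have not consulted these two texts,
and our comparisons refer to the arXiv version.

The ingredients of our proof are not new.
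An expected p-value is the probability of an inequality
between two independent statistics \cite{DS},
and is in this way related to the area under the ROC curve \cite{VY}.
Such a probability can be optimised one pair at a time,
as in bipartite ranking:
the closest predecessor of \eqref{eq:pairs} is the formula for the excess ranking risk
given by Cl\'emen\c{c}on, Lugosi, and Vayatis (\cite{CLV}, Example~1).
Step~2 of our proof is the standard validity of randomised p-values,
Step~3 is the textbook calculation behind the sufficiency part
of the Neyman--Pearson lemma (\cite{Lehmann}, Section~3.2),
and the identities of Step~4 are taken from \cite{Criteria}.
What we contribute is the observation that the pairwise identity,
with ties accounted for, makes the rest of the earlier proof unnecessary.
All four steps are proved in full, and none of the cited results is assumed.

Section~\ref{sec:setting} contains the definitions,
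and Section~\ref{sec:main} the theorem and its proof.
Sections~\ref{sec:lc} and~\ref{sec:infinite},
which are not needed for the main theorem,
apply the same argument to label-conditional predictors
and to infinite object spaces.
Section~\ref{sec:conclusion} lists some remaining questions.

\section{Criteria of Efficiency in the Idealised Setting}
\label{sec:setting}

We use the setting of \cite{Criteria}.
The \emph{object space} $\mathbf{X}$ and the \emph{label space} $\mathbf{Y}$
are non-empty finite sets,
and the elements $z=(x,y)$ of $\mathbf{Z}:=\mathbf{X}\times\mathbf{Y}$
are called \emph{examples}.
Fix a probability distribution $Q$ on $\mathbf{Z}$
whose marginal $Q_{\mathbf{X}}$ is positive at each $x\in\mathbf{X}$;
individual examples may have probability zero.
Set
\[
  \mu(x,y):=Q_{\mathbf{X}}(x)>0,
  \qquad
  q(x,y):=Q(y\mid x),
  \qquad\text{so that}\quad
  Q(z)=\mu(z)q(z).
\]

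An \emph{idealised conformity measure} is any function $A:\mathbf{Z}\to\mathbb{R}$.
Writing $\{A<a\}$ for $\{z'\in\mathbf{Z}\mid A(z')<a\}$,
and similarly for other relations,
we define its \emph{p-values}
and its \emph{prediction sets} at \emph{significance level} $\epsilon\in(0,1)$ by
\begin{align}
  p_A(z)&:=Q\{A<A(z)\}+\tau\,Q\{A=A(z)\},\label{eq:p}\\
  \Gamma^{\epsilon}_A(x)&:=\{y\in\mathbf{Y}\mid p_A(x,y)>\epsilon\},\notag
\end{align}
where $\tau$ is uniform on $[0,1]$.
Let $\pi^{\epsilon}_A(z):=\Prob_{\tau}(p_A(z)>\epsilon)$;
for $z=(x,y)$, this is the probability that $\Gamma^{\epsilon}_A(x)$ contains $y$.

With $(x,y)\sim Q$ independent of $\tau$,
the four criteria of efficiency are the expected sum of p-values,
number of labels, observed fuzziness, and observed excess:
\begin{align*}
  \cS(A)&:=\Expect\sum_{y'\in\mathbf{Y}}p_A(x,y')
    =\sum_{z}\mu(z)\Expect_{\tau}p_A(z),\\
  \cN^{\epsilon}(A)&:=\Expect\left|\Gamma^{\epsilon}_A(x)\right|
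    =\sum_{z}\mu(z)\pi^{\epsilon}_A(z),\\
  \cOF(A)&:=\Expect\sum_{y'\ne y}p_A(x,y'),\\
  \cOE^{\epsilon}(A)&:=\Expect\left|\Gamma^{\epsilon}_A(x)\setminus\{y\}\right|.
\end{align*}
The sets $\Opt(\cS)$ and $\Opt(\cOF)$ consist of the idealised conformity measures
that minimise $\cS$ and $\cOF$, respectively.
The sets $\Opt(\cN)$ and $\Opt(\cOE)$ consist of those
that minimise $\cN^{\epsilon}$ and $\cOE^{\epsilon}$, respectively,
for every $\epsilon\in(0,1)$.

\section{Optimal Conformity Measures}
\label{sec:main}

The function $q$ is known as the \emph{conditional probability (CP)}
idealised conformity measure.
Its \emph{refinements} are the functions $A$ satisfying
\begin{equation}\label{eq:refinement}
  q(z)>q(z')\Longrightarrow A(z)>A(z')
\end{equation}
for all $z,z'\in\mathbf{Z}$;
they form the set $\Rfn(\CP)$.

\begin{theorem}[\cite{Criteria}, Theorem~1]\label{thm:main}
  $\Opt(\cS)=\Opt(\cOF)=\Opt(\cN)=\Opt(\cOE)=\Rfn(\CP)$.
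\end{theorem}

In the terminology of \cite{Criteria},
the four criteria are therefore strongly probabilistic.
We will establish the cycle
\begin{equation}\label{eq:cycle}
  \Opt(\cS)=\Rfn(\CP)\subseteq\Opt(\cN)\subseteq\Opt(\cS)
\end{equation}
and see that OF and OE differ from S and N by constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \emph{Step 1: $\Opt(\cS)=\Rfn(\CP)$.}
  Since $\Expect\tau=1/2$, definition \eqref{eq:p} gives, with $\sgn0:=0$,
  \[
    \Expect_{\tau}p_A(z)
    =
    \frac12+\frac12\sum_{z'}\mu(z')q(z')\sgn\bigl(A(z)-A(z')\bigr).
  \]
  Multiply by $\mu(z)$, sum over $z$,
  and combine the terms indexed by $(z,z')$ and $(z',z)$:
  \begin{equation}\label{eq:pairs}
    \cS(A)
    =
    \frac{|\mathbf{Y}|}{2}
    -
    \frac12\sum_{q(z)>q(z')}
    \mu(z)\mu(z')\bigl(q(z)-q(z')\bigr)\sgn\bigl(A(z)-A(z')\bigr).
  \end{equation}
  Each sign in the sum has a positive weight that does not depend on $A$,
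  and for $A=q$ all the signs are $+1$.
  So $A$ minimises $\cS$ if and only if all the signs are $+1$,
  which is \eqref{eq:refinement}.

  \smallskip
  \emph{Step 2: validity.}
  Fix any $A$ and $\epsilon\in(0,1)$,
  and let $a$ be the smallest value of $A$ with $Q\{A\le a\}>\epsilon$.
  Then $Q\{A<a\}\le\epsilon$, so $Q\{A=a\}>0$, and \eqref{eq:p} gives
  \begin{equation}\label{eq:pi}
    \pi^{\epsilon}_A(z)
    =
    \begin{cases}
      0 & \text{if $A(z)<a$}\\
      (Q\{A\le a\}-\epsilon)/Q\{A=a\} & \text{if $A(z)=a$}\\
      1 & \text{if $A(z)>a$}.
    \end{cases}
  \end{equation}
  Hence
  \begin{equation}\label{eq:validity}
    \sum_z\mu(z)q(z)\pi^{\epsilon}_A(z)
    =
    Q\{A\le a\}-\epsilon+Q\{A>a\}
    =
    1-\epsilon.
  \end{equation}

  \smallskip
  \emph{Step 3: $\Rfn(\CP)\subseteq\Opt(\cN)$.}
  Suppose that the $A$ of Step~2 is in $\Rfn(\CP)$.
  As $Q\{A=a\}>0$, there is $z_0$ with $A(z_0)=a$ and $t:=q(z_0)>0$.
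  Comparing $z$ with $z_0$ in \eqref{eq:refinement} and using \eqref{eq:pi},
  we get $\pi^{\epsilon}_A(z)=1$ when $q(z)>t$
  and $\pi^{\epsilon}_A(z)=0$ when $q(z)<t$.
  Therefore, for any idealised conformity measure $B$,
  \begin{equation}\label{eq:comparison}
    0
    \le
    \sum_z\mu(z)\bigl(q(z)-t\bigr)
    \bigl(\pi^{\epsilon}_A(z)-\pi^{\epsilon}_B(z)\bigr)
    =
    t\bigl(\cN^{\epsilon}(B)-\cN^{\epsilon}(A)\bigr):
  \end{equation}
  the inequality holds term by term,
  and the equality is \eqref{eq:validity} applied to $A$ and $B$.
  Thus $\cN^{\epsilon}(A)\le\cN^{\epsilon}(B)$.

  \smallskip
  \emph{Step 4: the remaining relations.}
  For any $A$, we have $p_A(z)\in[0,1]$, and so
  $\Expect_{\tau}p_A(z)=\int_0^1\pi^{\epsilon}_A(z)\dd{\epsilon}$.
  It follows that $\cS(A)=\int_0^1\cN^{\epsilon}(A)\dd{\epsilon}$,
  which gives $\Opt(\cN)\subseteq\Opt(\cS)$ and closes the cycle \eqref{eq:cycle}.
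  By \eqref{eq:validity}, the true label contributes $1-\epsilon$ to $\cN^{\epsilon}(A)$
  and $\int_0^1(1-\epsilon)\dd{\epsilon}=1/2$ to $\cS(A)$.
  Hence $\cOE^{\epsilon}=\cN^{\epsilon}-(1-\epsilon)$ and $\cOF=\cS-1/2$,
  so that $\Opt(\cOE)=\Opt(\cN)$ and $\Opt(\cOF)=\Opt(\cS)$.
\end{proof}

\begin{remark}
  Identity \eqref{eq:pairs} also shows how much a non-optimal $A$ loses.
  A pair with $q(z)>q(z')$ adds $\mu(z)\mu(z')(q(z)-q(z'))$ to $\cS(A)-\cS(q)$
  if $A$ reverses it, and half that amount if $A$ ties it.
  By Step~4, the same total equals $\cOF(A)-\cOF(q)$
  and the area between the graphs of $\cN^{\epsilon}(A)$ and $\cN^{\epsilon}(q)$
  as functions of $\epsilon$.
\end{remark}

\begin{remark}
  The proof never describes the minimisers at an individual significance level,
  a task that requires some care.
  Take one object and three labels, with probabilities $0.2$, $0.3$, $0.5$
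  and conformity scores $2$, $1$, $3$, respectively.
  At $\epsilon=0.5$ the prediction set consists of the third label almost surely,
  just as for $q$, and so is optimal.
  The threshold conditions in the proof in \cite{Criteria}, however,
  would require the first score to be below the second.
  Such boundary levels do not affect the theorem,
  and in our argument they need no separate attention.
\end{remark}

\section{Label-conditional Conformal Predictors}
\label{sec:lc}

Suppose that the marginal $Q_{\mathbf{Y}}$ is positive at each $y\in\mathbf{Y}$.
The \emph{label-conditional p-value} $p_A(x,y)$ is given by \eqref{eq:p}
with $Q$ conditioned on $\mathbf{X}\times\{y\}$.
Using these p-values in Section~\ref{sec:setting},
we obtain four sets of optimal idealised conformity measures,
denoted $\Opt_{\rm lc}(\cdot)$.
Let $\Rfn_{\rm lc}(\CP)$ consist of the $A$ that satisfy \eqref{eq:refinement}
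whenever $z$ and $z'$ have the same label.

\begin{theorem}[\cite{Criteria}, Theorem~5; cf.\ \cite{VPF}]
  Each of the sets
  $\Opt_{\rm lc}(\cS)$, $\Opt_{\rm lc}(\cOF)$,
  $\Opt_{\rm lc}(\cN)$, and $\Opt_{\rm lc}(\cOE)$
  equals $\Rfn_{\rm lc}(\CP)$.
\end{theorem}

\begin{proof}
  To prove \eqref{eq:cycle} and \eqref{eq:validity}
  we only used a finite set carrying positive weights $\mu$
  and a probability distribution $\mu q$;
  the constant $|\mathbf{Y}|$ in \eqref{eq:pairs} is the total weight.
  For each $y$, apply these results to the set $\mathbf{X}\times\{y\}$,
  with weights $\mu$ and with $q/Q_{\mathbf{Y}}(y)$ in place of $q$.
  The label-conditional $\cS$ and $\cN^{\epsilon}$ are the sums over $y$
  of the resulting criteria.
  The functions $A(\cdot,y)$ can be chosen independently for different $y$,
  so such a sum is minimal exactly when all its terms are.
  This gives $\Opt_{\rm lc}(\cS)=\Opt_{\rm lc}(\cN)=\Rfn_{\rm lc}(\CP)$.
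  Averaging \eqref{eq:validity} over $y\sim Q_{\mathbf{Y}}$
  shows that the true label still contributes $1-\epsilon$ to $\cN^{\epsilon}$
  and $1/2$ to $\cS$, which takes care of OE and OF.
\end{proof}

\section{Infinite Object Spaces}
\label{sec:infinite}

Removing the assumption that $\mathbf{X}$ is finite
is one of the problems listed at the end of \cite{Criteria}.
Let $\mathbf{X}$ be any measurable space, $\mathbf{Y}$ still being finite,
and let $Q$ be any probability measure on $\mathbf{Z}$.
Now $\mu$ is the product of $Q_{\mathbf{X}}$ and the counting measure on $\mathbf{Y}$,
and $q:\mathbf{Z}\to[0,1]$ is a version of the density of $Q$ with respect to $\mu$.
Idealised conformity measures are required to be measurable,
p-values are given by \eqref{eq:p},
and sums weighted by $\mu$ become integrals.
Let $\Rfn_{\rm ae}(\CP)$ consist of the $A$ that satisfy \eqref{eq:refinement}
for $(\mu\times\mu)$-almost all $(z,z')$.

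\begin{theorem}
  For any measurable object space,
  $\Opt(\cS)=\Opt(\cOF)=\Opt(\cN)=\Opt(\cOE)=\Rfn_{\rm ae}(\CP)$.
\end{theorem}

\begin{proof}
  Since $\mu$ is finite, Steps~1 and~4 carry over by Fubini's theorem,
  with ``all the signs'' read as ``almost all the signs''.
  Only the choice of $a$ and $t$ needs attention.

  In Step~2 take $a:=\inf\{s\mid Q\{A\le s\}>\epsilon\}$.
  Then $Q\{A<a\}\le\epsilon\le Q\{A\le a\}$,
  and $Q\{A<s\}>\epsilon$ for all $s>a$,
  so the first and last lines of \eqref{eq:pi} hold.
  If $Q\{A=a\}>0$, so does the middle line;
  otherwise, $Q\{A>a\}=1-\epsilon$.
  In both cases we obtain \eqref{eq:validity}.

  In Step~3 take $t:=\inf\{s\mid Q\{q\le s\}>\epsilon\}$.
  It is positive because $Q\{q\le t\}\ge\epsilon>0=Q\{q\le0\}$.
  Let $A\in\Rfn_{\rm ae}(\CP)$.
  By Fubini's theorem, for $\mu$-almost all $z$ the inclusions
  $\{q<q(z)\}\subseteq\{A<A(z)\}$ and $\{A\le A(z)\}\subseteq\{q\le q(z)\}$
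  hold up to $\mu$-null, and therefore $Q$-null, sets.
  For such $z$,
  \[
    Q\{q<q(z)\}\le p_A(z)\le Q\{q\le q(z)\},
  \]
  so that $\pi^{\epsilon}_A(z)=1$ if $q(z)>t$
  and $\pi^{\epsilon}_A(z)=0$ if $q(z)<t$.
  This gives \eqref{eq:comparison}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Being a refinement of the conditional probability is a condition on pairs of examples,
and the S criterion is a sum over the same pairs;
once this is written down,
the characterisation of optimal conformity measures follows quickly.
The argument leaves two directions unexplored:
\begin{itemize}
\item
  Regression.
  With Lebesgue measure on the labels, $\mu$ has infinite mass,
  and \eqref{eq:pairs} cannot be used as it stands.
\item
  The six criteria of \cite{Criteria} that are not probabilistic.
  They are not additive over the labels of an object,
  and we do not know whether their optimisers can be read off
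  from an equally simple identity.
\end{itemize}

\end{document}
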